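# A MAX-FLOW LAW FOR LEARNING FACTORED DEC-POMDPS WITH MEMORYLESS AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many episodes a centralized learner needs to find a locally optimal policy in a factored DEC-POMDP. Agents affect one another through their actions along a known directed graph, and each has a weakly revealing sensor for its own state. For memoryless policies we determine the worst-case answer for every graph and horizon, up to a polynomial factor of fixed degree. It is $A^\kappa$, where $A$ is the number of actions per agent and $\kappa$ is the value of a maximum flow in the time-unrolled graph. The lower bound uses $4A$ local states and inverse-polynomial accuracy. The upper bound allows unknown sensors, cycles and unbounded in-degree, but is not computationally efficient. Both bounds extend to deviations by coalitions. For history-dependent policies, with maximum in-degree $d$ and horizon at least $d+2$, the exponent is $d+1$, the same as for global optimality.

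## 1 INTRODUCTION

The paper *Provable Learning for DEC-POMDPs: Factored Models and Memoryless Agents*, cited as [FM], shows that a sparse influence graph removes the exponential dependence of cooperative learning on the number of agents. Its regret bound for global optimality gives a sample complexity proportional to $A^{3d+3}$, where $d$ is the maximum in-degree.

For local optimality, Theorem 4.3 of [FM] uses a finer parameter. Let $d_*$ be the largest in-degree in any subgraph induced by one agent and its descendants. The exponent then becomes $d+2d_*+3$. Since $d_*$ can be $1$ while $d=n-1$, it matters which of the two parameters is really needed.

The answer depends on whether the agents have memory. When the horizon exceeds the number of agents, the exponents of $A$ are as follows.

| Target | Policies | Upper bound in [FM] | Upper and lower bound here |
|---|---|---|---|
| Global optimum | history-dependent | $3d+3$ | $d+1$ |
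| Local optimum | history-dependent | $d+2d_*+3$ | $d+1$ |
| Local optimum | memoryless | not treated in this model | $d_*+1$ |

Our bounds match up to one fixed polynomial in the other parameters, whose degree is larger than in [FM]. The hard instances have $4A$ local states. Thus, for growing $A$, the exponent is determined up to an additive absolute constant. For fixed $A$, the gap is polynomial in the number of agents and the horizon.

**Our Contribution:**

1. We define a flow number $\kappa$ for every graph, horizon and family of deviating coalitions. Learning a stable memoryless policy to inverse-polynomial accuracy takes at least $A^\kappa/4$ episodes, even with perfect local sensors (Theorem 4.1).
2. We show that $A^\kappa$ episodes suffice with unknown weakly revealing sensors, up to a polynomial and the number of coalitions (Theorem 4.2). In particular, memoryless local optima can be learned from polynomially many episodes on some graphs whose transition tables are exponentially large.
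3. We show that on every graph, history-dependent local optima need $A^{d+1}/6$ episodes when the horizon is at least $d+2$ and the accuracy is a small constant times $1/(d+1)$ (Theorem 5.1). So $d$ cannot be removed from Theorem 4.3 of [FM].

## 2 RELATED WORK

**Learning factored models.** The closest work is [FM], from which we take the model, the parameter $d_*$ and the idea of simulating agents with estimated local models. Its lower bounds concern global optimality, as do those for factored MDPs (Tian et al., 2020; Rosenberg and Mansour, 2021). Its memoryless theorem requires each agent's sensor to reveal the global state, which fails in a factored model.

**Learning partially observable games.** Liu et al. (2022b) learn equilibria with samples polynomial in the joint action space. Liu and Zhang (2023) obtain quasi-polynomial bounds under information sharing. Jordan and Kamgarpour (2026) avoid exponential dependence on the number of players when transitions are decoupled, under filter stability and coverage assumptions. Altabaa and Yang (2024) give upper bounds in terms of variables separating the past of the whole system from its future. Our cut separates one coalition from the inputs of one agent, and it also yields a lower bound for each graph.

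**Borrowed techniques.** Evaluating many policies with shared random seeds goes back to Kearns et al. (1999) and Ng and Jordan (2000), who assume a simulator is given. The observable-operator estimates follow Jin et al. (2020) and Liu et al. (2022a). We use a determinant potential over exploration policies as in Agarwal et al. (2020), and the improvement loop of Song et al. (2022). Hidden action sequences are a standard source of hardness (Krishnamurthy et al., 2016). Time-unrolled flows, and the principle that intermediate storage does not increase them, are due to Ford and Fulkerson (1958). Yu and LaValle (2013) use such flows for collision-free routing.

## 3 PROBLEM FORMULATION

### 3.1 Preliminary

**Factored Model:** There are $n$ agents, a horizon $H\ge2$ and a directed graph $G$ on $[n]$ with maximum in-degree $d$. Let $\overline{\mathsf{pa}}(m)$ consist of $m$ and its in-neighbors. Each agent has $A\ge2$ actions, $S\ge2$ local states and $O$ observations. The *input* of agent $m$ at step $h$ is $x_{h,m}=(a_{h,p})_{p\in\overline{\mathsf{pa}}(m)}$. With independent randomness across agents,

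$$s_{1,m}\sim\nu_m,\qquad o_{h,m}\sim\mathbb O_{h,m}(\cdot\mid s_{h,m}),\qquad s_{h+1,m}\sim\mathbb T_{h,m}(\cdot\mid s_{h,m},x_{h,m}).$$

The value of a joint policy is $V(\pi)=\mathbb E^\pi\sum_{h,m}r_{h,m}(o_{h,m})$, where $r_{h,m}\in[0,1]$.

**Assumption 3.1** (Weakly revealing local sensors). *Every $O\times S$ matrix $\mathbb O_{h,m}$ has $S$-th singular value at least $\alpha>0$.*

**Policies and Protocol:** A *history-dependent* policy uses the agent's own past observations and actions. A *memoryless* policy uses only the step and the current observation. Either may randomize privately.

The learner knows $G$, the sizes, $\alpha$ and the rewards. During training it chooses all actions and sees all observations. It outputs one policy for each agent.

**Learning Target:** Let $\mathcal C$ be a family of coalitions whose union is $[n]$, and let $\Pi=\prod_m\Pi_m$ be a policy class.

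**Definition 3.1.** *A policy $\pi\in\Pi$ is $(\epsilon,\mathcal C)$-stable if $V(\mu_C,\pi_{-C})\le V(\pi)+\epsilon$ for all $C\in\mathcal C$ and all $\mu_C\in\Pi_C=\prod_{m\in C}\Pi_m$.*

Singleton coalitions give local optimality, and $\mathcal C=\{[n]\}$ gives global optimality. Stability always implies $\epsilon$-local optimality.

### 3.2 The Flow Number

**Definition 3.2.** *The unrolled graph $G_h$ has vertex set $[n]\times[h]$ and an edge $(p,t)\to(m,t+1)$ whenever $p\in\overline{\mathsf{pa}}(m)$. Let $\kappa(C,v,h)$ be the largest number of vertex-disjoint paths in $G_h$ from $C\times[h]$ to $\overline{\mathsf{pa}}(v)\times\{h\}$, allowing one-vertex paths. The flow number is*

$$\kappa=\max_{C\in\mathcal C,\ v\in[n]}\kappa(C,v,H-1).$$

It counts how many symbols a coalition can deliver to a single transition at the same moment. Clearly $1\le\kappa\le d+1$. Shifting paths forward in time shows that $\kappa(C,v,h)$ is nondecreasing in $h$.

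**Proposition 3.1.** *Let $q_r$ count the agents in $\overline{\mathsf{pa}}(v)$ at directed distance less than $r$ from $C$. Then*

$$\min_{0\le r\le h}\{h-r+q_r\}\le\kappa(C,v,h)\le\min_{0\le r\le h}\{|C|(h-r)+q_r\}.$$

*For singleton coalitions, $\kappa\le d_*+1$, with equality if $H>n$. For $\mathcal C=\{[n]\}$, $\kappa=d+1$.*

For singletons the two bounds coincide. With $H\ge4$ they give these examples.

- If $d\ge1$ leaves point to one center, then $\kappa=2$.
- Adding one agent that points to every leaf gives $\kappa=\min\{H-2,d+1\}$.
- The complete graph has $\kappa=\min\{H-1,n\}$.

## 4 LEARNING WITH MEMORYLESS POLICIES

### 4.1 Hardness Result for Every Influence Graph

**Theorem 4.1** (Lower Bound). *Fix any $G,H,A,\mathcal C$, and let $\epsilon\le1/(4096An^2H^2)$. Suppose that, on every instance with $S=O=4A$ and exactly observed local states, a learner uses at most $K$ episodes and outputs a policy that is $(\epsilon,\mathcal C)$-stable in the memoryless class with probability at least $9/10$. Then*

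$$K\ge A^\kappa/4.$$

**Technical Insights:** Hiding one rewarding joint action does not by itself make local optimality hard. The learner may choose a policy from which no single agent can reach that action.

We therefore reward the agents along $\kappa$ disjoint paths for forwarding whatever they receive. A little noise makes every message possible, so every stable policy forwards every message with high probability. The coalition then controls $\kappa$ inputs of one transition. The proof is in Appendix B.

### 4.2 Achieving the Flow Bound

**Theorem 4.2** (Upper Bound). *Let each $\Pi_m$ be a finite set of deterministic policies, and let $\epsilon,\delta\in(0,1)$. Under Assumption 3.1, there is a learner that outputs an $(\epsilon,\mathcal C)$-stable policy with probability at least $1-\delta$ after at most*

$$\mathrm{poly}\big(n,H,S,O,\alpha^{-1},\epsilon^{-1},\log(A/\delta)\big)\cdot|\mathcal C|\cdot\min\big\{A^{d+1},\ A^\kappa\log(2|\Pi|)\big\}$$

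*episodes. The polynomial does not depend on $G$, $\mathcal C$ or $\Pi$.*

A randomized memoryless policy is a mixture of deterministic ones, so it suffices to guard against deterministic deviations. That class has $\log|\Pi|=nHO\log A$. The two theorems therefore give the following.

**Corollary 4.1.** *Fix $A$ and $S=O=4A$. On a family of graphs and horizons, memoryless local optima can be learned under Assumption 3.1 from $\mathrm{poly}(n,H,\alpha^{-1},\epsilon^{-1})$ episodes if and only if $\kappa=\mathcal O(\log(nH))$.*

**Technical Challenge and Insights:** Real trajectories can contain exponentially many different inputs even when $\kappa=2$. Once the random seeds of a simulator are fixed, however, all deviations together produce at most $A^\kappa$ inputs at each transition. We collect data only as the simulation requires it.

Two difficulties remain. Unknown sensors need not be identifiable. Also, on a cyclic graph, the inputs we decide to learn depend on the trajectories we want to predict. We handle both with a small family of candidate models. Each candidate is defined on all inputs independently of the seeds, but is evaluated only on demand.

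**Algorithm Description:** The main routine fixes $C$ and $\pi_{-C}$ and estimates the values of all $\mu\in\Pi_C$. We identify $\mu$ with $(\mu,\pi_{-C})$.

Write $z_h=(o_1,x_1,\ldots,o_h,x_h)$ for one agent's observations and inputs, omitting the agent index when it is clear. For a local model $\theta$, let $b^\theta(z_{h-1})$ be its predicted law of $o_h$. Let $p^\theta(z_{h-1},x)$ be its predicted law of $(o_h,o_{h+1})$ when the input at step $h$ is set to $x$. After an observation of probability zero, the model continues from a uniform posterior. Symbols without $\theta$ refer to the true model.

Round $k$ starts with policies $\mu^1,\ldots,\mu^k$ and their uniform mixture $\bar\mu$. It uses the following objects, with parameters set in (2).

- *Experiments.* For $h<H$, experiment $(m,h,x)$ follows $\bar\mu$ before step $h$ and then makes the agents in $\overline{\mathsf{pa}}(m)$ play $x$. It records $(z_{h-1},o_h,o_{h+1})$ for agent $m$. Each experiment has an independent *fitting batch* and *testing batch* of $M$ episodes. A batch is collected when first needed.

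- *Candidates.* Let $\mathcal N$ be a finite set of tuples $(\nu,\mathbb O_1,\ldots,\mathbb O_H)$ satisfying Assumption 3.1. It approximates every such tuple within $\xi$ in $\ell_1$, for $\nu$ and for each column. Given a tuple and an experiment, choose a law $W$ on pairs of states minimizing $\|(\mathbb O_h\otimes\mathbb O_{h+1})W-\widehat Q\|_1$, where $\widehat Q$ is the empirical law of $(o_h,o_{h+1})$ in the fitting batch. Set $\mathbb T_h(\cdot\mid s,x)=W(\cdot\mid s)$, taken uniform if undefined. Each tuple thus defines a local model.

- *Patches.* The $(h,s,s')$-patch of a model sends state $s$ to $s'$ at step $h$, whatever the input. The candidate class $\Theta_m$ consists of the fitted models and all their single patches. Patches let us detect visits to poorly explored states.

- *Tests.* The loss of $\theta$ at $(h,x)$ is the testing-batch average of $\|p^\theta(z_{h-1},x)-e_{(o_h,o_{h+1})}\|_2^2$, where $e$ denotes a standard basis vector. The model *passes* if its loss is within $3\zeta$ of the minimum over $\Theta_m$.

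Let $x^\circ$ be the input in which every action equals $1$.

---

**Algorithm 1** Evaluating all deviations of one coalition

1. Choose any $\mu^1\in\Pi_C$. For $k=1,\ldots,J$, perform steps 2–5.
2. Discard old batches. Draw independent uniform seeds $\omega^j_{h,m}\in[0,1]$ for $j\in[N]$. Set $\mathcal U_m=\{(1,x^\circ)\}$.
3. For $h=0,\ldots,H-1$:
   - For each $m$, choose $\theta_{h,m}\in\Theta_m$ passing every test in $\mathcal U_m$.
   - Extend the simulated trajectory of each pair $(j,\mu)$. Let $o_{h+1,m}$ be the $\omega^j_{h,m}$-quantile of $b^{\theta_{h,m}}(z^{j,\mu}_{h,m})$, and choose actions by $\mu$.
   - If $h+1<H$, add every pair $(h+1,x_{h+1,m})$ that occurred to $\mathcal U_m$.
4. Let $\widehat V(\mu)$ be the average simulated return. Let $\mathcal F_m$ contain the candidates passing every test in $\mathcal U_m$. Compute
$$D(\mu)=\max_{m,\ h,\ \theta\in\mathcal F_m}\frac1N\sum_{j=1}^N\big\|b^\theta(z^{j,\mu}_{h,m})-b^{\theta_{h,m}}(z^{j,\mu}_{h,m})\big\|_1.$$
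5. If $\max_\mu D(\mu)\le15nH\gamma$, return $\widehat V$. Otherwise let $\mu^{k+1}$ maximize $D$.

If no candidate is available, or the rounds run out, return arbitrary values.

---

The full learner repeatedly calls Algorithm 1 and adopts improving deviations. Appendix C gives the analysis.

**Remark 4.1.** The hard instances need observation spaces that grow with $A$. A deterministic memoryless agent uses at most $O$ actions at each step. For singleton coalitions, the simulation therefore meets at most $AO^d$ inputs per transition.

## 5 LEARNING WITH HISTORY-DEPENDENT POLICIES

Applied to all deterministic history-dependent policies, Theorem 4.2 gives the exponent $d+1$ for both local and global optimality. The next theorem shows that no graph allows a smaller exponent once $H\ge d+2$.

**Theorem 5.1** (Lower Bound). *Fix any $G,H,A$, and let $\epsilon\le1/(160(d+1))$. Suppose that, on every instance with $S=O=4A$ and exactly observed local states, a learner uses at most $K$ episodes and outputs an $\epsilon$-local optimum in the history-dependent class with probability at least $9/10$. Then*

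$$K\ge A^{\min\{d+1,\,H-1\}}/6.$$

**Technical Insights:** An agent with memory can hear its parents' private symbols one at a time. To respond well it must know the right action for most combinations of those symbols, although it controls none of them. The proof is in Appendix D.

On a star whose leaves point to the center, with $H>n$, history-dependent local optima thus need $A^n/6$ episodes. Memoryless ones need only polynomially many. This also shows that the factor $\log(2|\Pi|)$ in Theorem 4.2 cannot be dropped.

## 6 CONCLUSION AND DISCUSSION

**Conclusion and Summary:** For memoryless agents, disjoint paths give the lower bound and a minimum cut gives the upper bound. Menger's theorem makes the exponents equal. At long horizons the parameter $d_*$ of [FM] governs memoryless local optimality, while $d$ governs history-dependent local optimality.

**Open Directions:** We have not optimized the polynomial factor or addressed computation. We also leave open the exact history-dependent exponent when $H<d+2$, and the sharp memoryless rate when $O$ is much smaller than $A$.

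## REFERENCES

[FM] *Provable Learning for DEC-POMDPs: Factored Models and Memoryless Agents.* Manuscript.

A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.

A. Altabaa, Z. Yang. On the role of information structure in reinforcement learning for partially-observable sequential teams and games. arXiv:2403.00993, 2024.

L. Ford, D. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 1958.

C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS, 2020.

P. Jordan, M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.

M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.

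A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.

Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022a.

Q. Liu, C. Szepesvári, C. Jin. Sample-efficient reinforcement learning of partially observable Markov games. arXiv:2206.01315, 2022b.

X. Liu, K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.

A. Ng, M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. UAI, 2000.

A. Rosenberg, Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. NeurIPS, 2021.

Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? ICLR, 2022.

Y. Tian, J. Qian, S. Sra. Towards minimax optimal reinforcement learning in factored Markov decision processes. arXiv:2006.13405, 2020.

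J. Yu, S. LaValle. Multi-agent path planning and network flow. *Algorithmic Foundations of Robotics X*, 2013.

# Appendix

## A PROOF OF PROPOSITION 3.1

**Upper bound.** A path either starts in $C\times[h-r]$ or has fewer than $r$ edges. In the second case it ends at one of $q_r$ vertices.

**Lower bound.** Let $k=\min_r(h-r+q_r)$, so $k\le q_h$. Take the $k$ members of $\overline{\mathsf{pa}}(v)$ nearest to $C$, with distances $h>\ell_1\ge\cdots\ge\ell_k$. Since $q_{\ell_j}\le k-j$, the definition of $k$ gives $j+\ell_j\le h$.

Path $j$ starts at time $j$, follows a shortest route from $C$ to the $j$-th target, and waits there until time $h$. At time $t\ge j$, its distance from $C$ is $\min\{t-j,\ell_j\}$.

Suppose paths $j<j'$ meet at time $t$. Their common distance is at most $t-j'<t-j$, so it equals $\ell_j$. It is also at most $\ell_{j'}\le\ell_j$, so it equals $\ell_{j'}$. Both paths have therefore reached their targets, which are distinct. This is a contradiction.

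**Special cases.** Let $q$ count the members of $\overline{\mathsf{pa}}(v)$ reachable from $C$. Always $\kappa(C,v,h)\le q$. At most $(n-r)_+$ reachable agents have distance at least $r$. Hence $h\ge n$ implies $h-r+q_r\ge q$ for all $r\le h$, and equality holds.

For $C=\{i\}$, the number $q$ is zero unless $v$ is reachable from $i$. If it is reachable, $q$ is one plus the in-degree of $v$ in the subgraph induced by $i$ and its descendants. Maximizing gives $d_*+1$. For $C=[n]$, use one-vertex paths. $\square$

## B PROOF OF THEOREM 4.1

**Construction.** Put $h=H-1$ and $\eta=1/(16nH)$. Choose $C$, $v$ and disjoint paths attaining $\kappa$, with ends $(u_1,h),\ldots,(u_\kappa,h)$. Shorten the paths so that each meets $C\times[h]$ only at its first vertex. Call all their other vertices *relays*. There are at most $nH$ relays, and none belongs to an agent of $C$.

A local state is $(y,f,g)\in[A]\times\{0,1\}^2$. It is observed exactly and earns reward $f/2+g/4$. Unless specified below, $y=1$ and $f=g=0$.

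1. At a relay $(m,t)$ with predecessor $(p,t-1)$, set $y_{t,m}=a_{t-1,p}$.
2. At every relay, independently with probability $\eta$, overwrite $(y_{t,m},f_{t,m})$ by a uniform pair before it is observed.
3. After a relay $(m,t)$, set $f_{t+1,m}=\mathbf 1\{a_{t,m}=y_{t,m}\}$, subject to rule 2 at the next step. The relay *errs* if $a_{t,m}\ne y_{t,m}$.

This defines an instance $\mathcal M_0$. For $w\in[A]^\kappa$, the instance $\mathcal M_w$ also sets

$$g_{H,v}=\mathbf 1\{(a_{h,u_1},\ldots,a_{h,u_\kappa})=w\}.$$

All these transitions respect $G$. Let $p_\pi(w)$ be the probability under $\pi$ that the displayed actions equal $w$. It is the same in every instance. For a constant $c$ and weights $\lambda_e\in\{(1-\eta)/2,\,1/2\}$, the values are

$$V_0(\pi)=c-\sum_{\text{relays }e}\lambda_e\,\mathbb P^\pi(e\text{ errs}),\qquad V_w(\pi)=V_0(\pi)+\frac{p_\pi(w)}4.\tag{1}$$

**Lemma B.1.** *If a memoryless $\pi$ is stable in $\mathcal M_0$, then every relay errs with probability at most $\eta$ in every state $(y,f,0)$.*

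*Proof.* Use backward induction on time. Suppose relay $(m,t)$ errs with probability $q$ in state $(y,f,0)$. By rule 2, this state has probability at least $\eta/(2A)$.

Change $\pi_m$ to play $y$ at this step and state, and couple the two runs. They differ only on an event of probability at least $q\eta/(2A)$. On that event, this relay's penalty in (1) falls by at least $1/4$. Other penalties up to time $t$ are unchanged. By induction, the conditional expectation of all later penalties in the new run is at most $nH\eta/2=1/32$.

The gain is therefore at least $q\eta/(16A)$. Stability and $\epsilon\le\eta^2/(16A)$ give $q\le\eta$. $\square$

**Lemma B.2.** *A memoryless policy that is stable in $\mathcal M_0$ is stable in $\mathcal M_w$ for at most one $w$.*

*Proof.* Let $C$ deviate by playing $w_j$ at the first vertex of path $j$, regardless of its observations. By Lemma B.1, with probability at least $1-2nH\eta=7/8$ no relay is overwritten or errs. In that case $w$ is delivered. The expected total penalty is at most $1/32$.

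By (1), the gain in $\mathcal M_w$ is at least $(7/8-p_\pi(w))/4-1/32$. If $p_\pi(w)\le1/2$, this is at least $1/16>\epsilon$. At most one $w$ has $p_\pi(w)>1/2$. $\square$

**Proof of Theorem 4.1.** Run the learner on $\mathcal M_0$ and $\mathcal M_w$ with the same randomness. The outputs coincide unless the run on $\mathcal M_0$ plays $w$ at the path ends in some episode. This happens for at most $K$ words $w$.

Averaging the success probability over $w$ and applying Lemma B.2 gives

$$\frac9{10}\le\frac K{A^\kappa}+\frac1{10}+\frac1{A^\kappa}.$$

Since $A^\kappa\ge2$, it follows that $K\ge A^\kappa/4$. $\square$

## C PROOF OF THEOREM 4.2

### C.1 Counting the Simulated Inputs

Menger's theorem says that the largest number of vertex-disjoint directed paths between two vertex sets equals the smallest size of a vertex set meeting all such paths. An agent can store information without showing it in its actions, so the actions on an arbitrary cut need not determine what follows. The next proof replaces the cut by a set, no larger, whose actions do.

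**Lemma C.1.** *Consider a set of action arrays indexed by $[n]\times[h]$. Suppose that, for every $m\notin C$ and $t\le h$, arrays agreeing on $\overline{\mathsf{pa}}(m)\times[t-1]$ also agree at $(m,t)$. Then the arrays have at most $A^{\kappa(C,v,h)}$ distinct restrictions to $\overline{\mathsf{pa}}(v)\times\{h\}$.*

*Proof.* Put $Q=\overline{\mathsf{pa}}(v)$. Let $X$ be a minimum vertex set meeting all paths from $C\times[h]$ to $Q\times\{h\}$. Let $R$ contain the vertices reachable from $C\times[h]$ by paths disjoint from $X$. Then $R$ misses $Q\times\{h\}$. Define

$$c_m=|\{t<h:(m,t)\in R\}|,\qquad 
\ell_m=\begin{cases}h,&m\in C,\\ \max_{p\in\overline{\mathsf{pa}}(m)}c_p,&m\notin C.\end{cases}$$

Row $m$, meaning $\{m\}\times[h]$, contains at least $\ell_m$ vertices of $R\cup X$. Indeed, every source vertex and every successor of a vertex of $R$ lies in $R\cup X$. The row contains at most $c_m+\mathbf 1\{m\notin Q\}$ vertices of $R$. Its part $X_m$ of the cut therefore satisfies

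$$|X_m|\ge \ell_m-c_m-\mathbf 1\{m\notin Q\}.$$

Now set

$$Y=\{(m,t):h-\ell_m<t<h-c_m\}\ \cup\ \{(m,h):m\in Q,\ \ell_m\ge1\}.$$

Its part $Y_m$ in row $m$ is empty if $\ell_m=0$. Otherwise one of three cases applies.

- If $m\notin Q$, then $|Y_m|=(\ell_m-c_m-1)_+\le|X_m|$.
- If $m\in Q$ and $\ell_m>c_m$, then $|Y_m|=\ell_m-c_m\le|X_m|$.
- If $m\in Q$ and $1\le \ell_m\le c_m$, then $|Y_m|=1$. The row is a path that meets $R$ and ends outside $R$, so $|X_m|\ge1$.

Thus $|Y|\le|X|=\kappa(C,v,h)$.

Take two arrays agreeing on $Y$. We show by induction on time that they agree at every $(m,t)$ with $t<h-c_m$, and on $Q\times\{h\}$. Any such vertex outside $Y$ has $1\le t\le h-\ell_m$, so $m\notin C$. For $p\in\overline{\mathsf{pa}}(m)$ and $t'<t$, we have $t'<h-\ell_m\le h-c_p$. All earlier inputs of $m$ agree by induction, and hence so does its action. $\square$

### C.2 Parameters and Concentration

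We analyze Algorithm 1 with target accuracy $\epsilon$ and failure probability $\delta$. Put

$$L=\frac{\sqrt S}{\alpha},\quad
\gamma=\frac{\alpha\epsilon}{42n^4H^4S},\quad
\zeta=\frac{\gamma^2}{144H^2L^4O^6J},\quad
\xi=\Big(\frac{\zeta}{32HL^2}\Big)^2.\tag{2}$$

Here $J$ is the least positive integer with $J>nHO\log_2(1+(J+1)/\zeta)$. The right side grows logarithmically in $J$, so $J$ is polynomially bounded.

Choosing one admissible tuple from each grid cell that contains one gives $\log|\mathcal N|\le(S+HSO)\log(1+O/\xi)$. Hence $|\Theta_m|\le Z:=|\mathcal N|(1+HS^2)$, and $\log Z$ is polynomial. For a large absolute constant $c$, take

$$M=\big\lceil c\xi^{-2}\big(O^2+\log(ZnHA^nJ/\delta)\big)\big\rceil,\qquad
N=\big\lceil c\gamma^{-2}\big(\log|\Pi|+nH\log Z+\log(2J/\delta)\big)\big\rceil.$$

Fix a round and condition on earlier rounds. For the analysis, draw all batches in advance, including those the algorithm never requests. This does not change the law of the algorithm. All candidates and test outcomes are now defined independently of the seeds.

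Say that $\theta$ *passes along* $z_h$ if it passes $(1,x^\circ)$ and every $(t,x_t)$ with $t\le h$. With probability at least $1-\delta/J$, the following hold.

**(E1)** Every fitting distribution $\widehat Q$ is within $\xi$ of its expectation in $\ell_1$.

**(E2)** Every testing loss of every candidate is within $\zeta$ of its expectation given the fitting batches.

**(E3)** For every $\mu$ and every fixed array of candidates $(\theta_{h,m})$, the simulated averages of these functions are within $\gamma$ of their expectations:

- the return divided by $nH$;
- $\|b^\theta(z_{h,m})-b^{\theta_{h,m}}(z_{h,m})\|_1$, for all $m,h$ and $\theta\in\Theta_m$;
- the indicator that $\theta$ passes along $z_{h,m}$, for all $m,h$ and $\theta\in\Theta_m$.

Each statement follows from Hoeffding's inequality and a union bound. There are at most $nHA^n$ experiments, and (E1) requires $2^{O^2}$ events per experiment. For (E3), condition on all batches. For a fixed policy and array, the $N$ trajectories are independent. There are at most $|\Pi|Z^{nH}(1+2nHZ)$ averages in total.

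Assume (E1)–(E3) in every round. Because (E3) is uniform, it applies to the array the algorithm actually selects. Write $\widetilde{\mathbb P}^\mu$ for the law of a fresh simulation with that array.

### C.3 What the Tests Guarantee

Given the joint observable history, the likelihood of the latent state paths factorizes over agents. The next observations are therefore independent, with laws $b(z_{h,m})$. The same holds in any system assembled from candidate local models.

For probability vectors $u,u'$ and scalars $a,a'\ge0$, we will use

$$a\|u-u'\|_1\le\|au-a'u'\|_1+|a-a'|\le2\|au-a'u'\|_1.\tag{3}$$

For a given agent, let $\phi_h$ be the true law of $s_h$ under $\bar\mu$. Call $(h,s)$ *rare* if $h<H$ and $\phi_h(s)<\sqrt\xi$. Let $\theta^\circ$ be the model fitted from a tuple in $\mathcal N$ within $\xi$ of the truth. The *reference models* are $\theta^\circ$ and its patches at rare pairs. They are used only in the analysis.

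**Lemma C.2.** *Replace the true local models of some agents by reference models. Under any joint policy, the total variation distance between the trajectory laws is at most $7HL^2\sqrt\xi$ per replaced agent, plus the probability that a replaced agent visits a rare pair. This probability may be computed in either system.*

*Proof.* Fix $(h,x)$ and let $W^*(s,s')=\phi_h(s)\mathbb T_h(s'\mid s,x)$. By (E1) and the accuracy of the tuple, $W^*$ has fitting residual at most $3\xi$. So does the minimizer $W$.

The Kronecker product in the fit has smallest singular value at least $\alpha^2$. Thus $\|W-W^*\|_1\le6L^2\xi$. By (3), every transition from a non-rare pair has $\ell_1$ error at most $12L^2\sqrt\xi$, simultaneously for all inputs.

Couple the systems until they disagree or a replaced agent reaches a rare pair. For each replaced agent, initial states and emissions cause disagreement with probability at most $(H+1)\xi/2$. Transitions contribute at most $6HL^2\sqrt\xi$. A rare visit before disagreement occurs in both systems. $\square$

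**Lemma C.3.** *Every reference model passes every test. Every candidate passing $(h,x)$ satisfies*

$$\mathbb E^{\bar\mu}\|p^\theta(z_{h-1},x)-p(z_{h-1},x)\|_2^2\le6\zeta.\tag{4}$$

*Proof.* The expected loss equals the left side of (4) plus a constant independent of $\theta$.

In the true experiment, the probability of a rare visit by step $h$ is at most $HS\sqrt\xi\le HL^2\sqrt\xi$. Apply the coupling of Lemma C.2 up to $o_{h+1}$. Substituting a reference model changes the law of the record by at most $8HL^2\sqrt\xi$ in total variation.

By (3), a reference model has

$$\mathbb E^{\bar\mu}\|p^\theta-p\|_2^2\le\mathbb E^{\bar\mu}\|p^\theta-p\|_1\le32HL^2\sqrt\xi=\zeta.$$

By (E2), its empirical loss is at most the constant plus $2\zeta$. Every empirical loss is at least the constant minus $\zeta$, so the reference model passes. A passing model has empirical loss at most the constant plus $5\zeta$, which gives (4). $\square$

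### C.4 Covered Policies Have Small Disagreement

For $1\le h<H$, define

$$\Sigma_{h,m}=\zeta I+\sum_{l=1}^k\mathbb E^{\mu^l}\big[b(z_{h-1,m})b(z_{h-1,m})^\top\big].$$

Call $\mu$ *covered* if $\mathbb E^\mu\|b(z_{h-1,m})\|_{\Sigma_{h,m}^{-1}}^2\le1$ for all such $h$ and all $m$.

**Lemma C.4.** *If $\mu$ is covered, then for every agent, every candidate $\theta$ and $0\le h<H$,*

$$\mathbb E^\mu\big[\mathbf 1\{\theta\text{ passes along }z_h\}\,\|b^\theta(z_h)-b(z_h)\|_1\big]\le\gamma.$$

*Proof.* Define the observable operators

$$B_t^\theta(o,x)=\mathbb O^\theta_{t+1}\mathbb T^\theta_t(x)\,\mathrm{diag}(\mathbb O^\theta_t(o\mid\cdot))\,(\mathbb O^\theta_t)^\dagger.$$

Stack them over $o$ into an $O^2\times O$ matrix $\mathbf B_t^\theta(x)$. Then $p^\theta=\mathbf B^\theta b^\theta$. Assumption 3.1 gives $\|(\mathbb O_t^\theta)^\dagger y\|_1\le L\|y\|_1$, and hence $\|\mathbf B^\theta y\|_1\le L\|y\|_1$.

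*One-step error.* Suppose $\theta$ passes $(t,x)$. The vectors $b^\theta,b$ are marginals of $p^\theta,p$, so

$$\|(\mathbf B^\theta-\mathbf B)b\|_1
\le\|p^\theta-p\|_1+L\|b^\theta-b\|_1
\le2LO\|p^\theta-p\|_2.$$

Each row $\psi$ of $\mathbf B^\theta-\mathbf B$ has entries bounded by $2L$ in absolute value. By (4),

$$\|\psi\|_{\Sigma_t}^2\le4L^2O\zeta+24kL^2O^2\zeta\le36JL^2O^2\zeta.$$

Cauchy–Schwarz now gives, for every vector $b$,

$$\sum_o\ \max_{x:\,\theta\text{ passes }(t,x)}\|(B_t^\theta-B_t)(o,x)\,b\|_1
\le6LO^3\sqrt{J\zeta}\,\|b\|_{\Sigma_t^{-1}},\tag{5}$$

where an empty maximum is zero. We may assume $\theta$ passes $(1,x^\circ)$, since otherwise the lemma is trivial. Then (4) also gives $\|b^\theta(z_0)-b(z_0)\|_1\le O\sqrt{6\zeta}$.

*Accumulated error.* Let $w(z_h)=\prod_{t\le h}\mathbb P^\mu(x_t\mid z_{t-1},o_t)$, with arbitrary conditional laws on null histories. Put

$$q^\theta(z_h)=B_h^\theta\cdots B_1^\theta b^\theta(z_0),$$

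where the operators are evaluated along $z_h$. This vector is a nonnegative multiple of $b^\theta(z_h)$. For the true model, $w(z_h)q(z_h)=\mathbb P^\mu(z_h)b(z_h)$.

By (3), the expectation in the lemma is at most $2\sum w(z_h)\|q^\theta(z_h)-q(z_h)\|_1$, summed over the histories along which $\theta$ passes. Expand

$$q^\theta-q=B_h^\theta\cdots B_1^\theta\big(b^\theta(z_0)-b(z_0)\big)
+\sum_{t=1}^hB_h^\theta\cdots B_{t+1}^\theta(B_t^\theta-B_t)\,q(z_{t-1}).$$

Fix $z_t$ and a vector $y$. Sum $\|B_h^\theta\cdots B_{t+1}^\theta y\|_1$ over all continuations, weighted by their factors of $w$. The result is at most $L\|y\|_1$. This is immediate if $t=h$. Otherwise the inner products $\mathbb O^\dagger\mathbb O$ cancel, and each coordinate of $(\mathbb O_{t+1}^\theta)^\dagger y$ is propagated by probabilities of total mass one.

Apply (5) to each remaining factor and use that $\mu$ is covered. The expectation is at most

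$$2L\big(O\sqrt{6\zeta}+6hLO^3\sqrt{J\zeta}\big)\le12HL^2O^3\sqrt{J\zeta}=\gamma.\qquad\square$$

**Lemma C.5.** *Every covered $\mu$ has $D(\mu)\le15nH\gamma$. The algorithm returns at step 5 within $J$ rounds.*

*Proof.* By Lemma C.3, a candidate is always available in step 3. Every $\theta\in\mathcal F_m\cup\{\theta_{h,m}\}$ passes along all simulated $z_{h,m}$. By (E3), it fails along a fresh simulated history with probability at most $\gamma$.

Couple a fresh simulation with the true system one step at a time. The probability that they first differ at $o_{h+1,m}$ is at most $2\gamma$. One $\gamma$ accounts for histories along which $\theta_{h,m}$ fails, and Lemma C.4 bounds the rest. Thus $\mathrm{TV}(\widetilde{\mathbb P}^\mu,\mathbb P^\mu)\le2nH\gamma$.

For $\theta\in\mathcal F_m\cup\{\theta_{h,m}\}$, Lemma C.4 now yields

$$\widetilde{\mathbb E}^\mu\|b^\theta(z_{h,m})-b(z_{h,m})\|_1\le2\gamma+\gamma+4nH\gamma\le7nH\gamma.$$

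The triangle inequality and (E3) give $D(\mu)\le15nH\gamma$.

A round that does not return therefore adds an uncovered policy. This at least doubles some $\det\Sigma_{h,m}$, because $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$. The determinants never decrease and stay between $\zeta^O$ and $(\zeta+J+1)^O$. Hence $J$ such rounds would imply $J\le nHO\log_2(1+(J+1)/\zeta)$, contrary to the choice of $J$. $\square$

### C.5 Small Disagreement Gives Accurate Values

**Lemma C.6.** *If $D(\mu)\le15nH\gamma$, then $|\widehat V(\mu)-V(\mu)|\le\epsilon$.*

*Proof.* All reference models lie in $\mathcal F_m$. By (E3), each satisfies

$$\widetilde{\mathbb E}^\mu\|b^\theta(z_{h,m})-b^{\theta_{h,m}}(z_{h,m})\|_1\le16nH\gamma.$$

Choose any one reference model for each agent. Stepwise coupling shows that the resulting law of observations and actions under $\mu$ is within $8n^2H^2\gamma$ of $\widetilde{\mathbb P}^\mu$ in total variation.

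Let $\mathbb P^\circ$ be the law when every agent uses its unpatched model $\theta^\circ$. Fix a rare pair $(h,s)$ of agent $m$. Compare the two systems obtained by patching this pair to states $1$ and $2$. Their laws of $o_{h+1,m}$ differ by exactly

$$\mathbb P^\circ(s_{h,m}=s)\,\mathbb O^{\theta^\circ}_{h+1,m}(e_1-e_2).$$

This vector has $\ell_1$ norm at least $\alpha\,\mathbb P^\circ(s_{h,m}=s)$. Both systems are close to the simulation, so the norm is at most $32n^2H^2\gamma$.

There are at most $nHS$ rare pairs. Since $7HL^2\sqrt\xi\le\gamma$, Lemma C.2 gives

$$\mathrm{TV}(\mathbb P^\circ,\mathbb P^\mu)\le n\gamma+32n^3H^3S\gamma/\alpha.$$

Returns lie in $[0,nH]$. Using (E3) once more,

$$|\widehat V(\mu)-V(\mu)|
\le nH\big(\gamma+8n^2H^2\gamma+n\gamma+32n^3H^3S\gamma/\alpha\big)\le\epsilon.\qquad\square$$

### C.6 Completing the Proof

**Cost of one evaluation.** A test needs its own two batches and the fitting batches of the at most $M(H-2)$ inputs in its recorded histories. These batches serve all candidates at once. One test therefore costs at most $HM^2$ episodes. The simulation and the computation of $D$ need only fitting batches of listed tests.

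Fix a seed index $j$. The models $\theta_{h,m}$ are common to all deviations, and $\pi_{-C}$ is deterministic. For $m\notin C$, the simulated observations and actions are thus functions of its earlier inputs, and these functions do not depend on $\mu$. Lemma C.1 bounds the number of inputs at each transition by $A^\kappa$.

There are also at most $A^{d+1}$ possible inputs. Algorithm 1 therefore uses at most

$$JHM^2\big(n+nH\min\{A^{d+1},NA^\kappa\}\big)$$

episodes. By Lemmas C.5 and C.6, all its estimates are $\epsilon$-accurate with probability at least $1-\delta$.

**Improvement loop.** Start from any $\pi\in\Pi$. Run Algorithm 1 with accuracy $\epsilon/8$ for each $C\in\mathcal C$. If some call gives $\widehat V(\mu_C)>\widehat V(\pi_C)+\epsilon/2$, adopt one such deviation and repeat. Otherwise output $\pi$.

When the estimates are accurate, each update raises $V$ by more than $\epsilon/4$. So at most $\lceil4nH/\epsilon\rceil+1$ passes occur, and we cap the loop there. At termination no deviation gains more than $3\epsilon/4$. Dividing $\delta$ among the calls proves the theorem. $\square$

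## D PROOF OF THEOREM 5.1

**Construction.** Let $k=\min\{d,H-2\}$. Choose an agent $v$ with distinct in-neighbors $u_1,\ldots,u_k$. Use the states, default values and rewards of Appendix B. For each function $F:[A]^k\to[A]$, define an instance as follows.

1. Agent $u_j$ starts with an independent uniform symbol $Y_j$ in its $y$-component and keeps it. For $t\in\{j,k+1\}$, set $f_{t+1,u_j}=\mathbf 1\{a_{t,u_j}=Y_j\}$.
2. For $j\le k$, set $y_{j+1,v}=a_{j,u_j}$.
3. Set $g_{k+2,v}=\mathbf 1\{a_{k+1,v}=F(a_{k+1,u_1},\ldots,a_{k+1,u_k})\}$.

**Every local optimum predicts $F$.** Let $\pi$ be an $\epsilon$-local optimum. Suppose $u_j$ misreports $Y_j$ at one or both of its rewarded steps with probability $q$. Always reporting truthfully gains at least $q/2$ in its own reward and loses at most $q/4$ at $v$. Other rewards are unchanged. Hence $q\le4\epsilon$, and all reports are truthful with probability at least $1-4k\epsilon$.

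By step $k+1$, agent $v$ has seen the first reports and can play their image under $F$. This deviation makes $g_{k+2,v}=1$ whenever all reports are truthful, and it affects no other reward. Local optimality gives $\mathbb P^\pi(g_{k+2,v}=1)\ge1-4k\epsilon-4\epsilon$. Consequently, with $Y=(Y_1,\ldots,Y_k)$,

$$\mathbb P^\pi\big(a_{k+1,v}=F(Y)\big)\ge1-8k\epsilon-4\epsilon\ge\frac{19}{20}.\tag{6}$$

For a fixed $\pi$, the law of $(Y,a_{k+1,v})$ does not depend on $F$. The learner's output thus defines a randomized predictor of $F$ at a uniform point.

**Prediction needs many episodes.** Draw $F$ uniformly. An episode reveals information about $F$ only by testing whether $F(x)=a$ for one pair $(x,a)$.

At most $2K/A$ points $x$ are tested at least $A/2$ times. If a point has had fewer than $A/2$ tests, all unsuccessful, the next test there succeeds with probability at most $2/A$. The expected number of points that are tested at least $A/2$ times or have a successful test is therefore at most $4K/A$.

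At every other point, given the learner's data, $F(x)$ is uniform on more than $A/2$ values, hence on at least two. Any prediction there is correct with probability at most $1/2$. The expected accuracy is at most $1/2+2K/A^{k+1}$.

Comparing with (6) gives

$$\frac9{10}\cdot\frac{19}{20}\le\frac12+\frac{2K}{A^{k+1}},$$

so $K\ge A^{k+1}/6$. $\square$
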